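# Discrete Denoising: Sample Converses and Advice Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-alphabet stationary ergodic source is observed through a known discrete memoryless channel, and $\mathbb D$ is the least asymptotic *expected* denoising loss. We ask whether a denoiser can beat $\mathbb D$ on the realization at hand, by luck or with advice from a helper who sees the clean and noisy sequences. Without advice, the probability of beating $\mathbb D$ by a fixed margin vanishes for all such sources and all loss functions if and only if the channel has full rank. For *locally invertible* channels, which include all positive full-rank channels and the erasure and Z channels, we prove an almost sure converse with no mixing assumption on the source. For these channels, the advice needed to beat $\mathbb D$ on $n$ symbols has three different thresholds: $\sqrt{n/\log\log n}$ bits to do so infinitely often, $\sqrt n$ bits to do so with non-vanishing probability, and $\sqrt{n\log\log n}$ bits to do so at all large $n$. Unless the denoising problem is trivial, each threshold is sharp: beyond it, advice reduces the loss to zero, in the corresponding sense, for some source with $\mathbb D>0$.

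*Key words and phrases:* Denoising, Discrete memoryless channels, Ergodic sources, Iterated logarithm, Sample converses, Side information.

## 1 Introduction

Let a stationary ergodic process $\mathbf X$ be corrupted by a discrete memoryless channel $\boldsymbol\Pi$, with output $\mathbf Z$. Weissman, Ordentlich, Seroussi, Verdú and Weinberger [16] showed that, for a known channel of full rank, their Discrete Universal DEnoiser (DUDE) attains the optimum distribution-dependent loss $\mathbb D$. Their almost sure statement [16, Theorem 3(a)] bounds the DUDE's loss from above, while the optimality of $\mathbb D$ concerns expectations. Yet only one realization is ever denoised. A denoiser that gambles might do badly on average and still do far better than $\mathbb D$ on many realizations. Since it starts afresh at each block length, it can also place a new bet for every $n$.

In compression and prediction, such luck is excluded by *sample converses* [1, 2, 7]. For prediction with bounded loss, the underlying martingale bound is exponential, so even $o(n)$ bits of advice are useless. A denoiser, however, never sees the clean symbols, and it reads the whole noisy sequence before making any decision. Its errors have no evident martingale structure.

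The closest earlier work concerns causal decisions from noisy data. Weissman and Merhav [15] noted that the sample converse can fail there and gave a sufficient condition for it. Van Handel [14] obtained almost sure optimality under a conditional $K$-property, and optimality in probability under conditional weak mixing. These are assumptions on the hidden process given the observations, and they need not follow from mixing of the source [11]. A related asymptotic Markov property enters the analysis of compression-based denoisers in [13]. Two questions thus arise for the setting of [16]:

1. *Luck.* Is there a sample converse for all stationary ergodic sources, under a condition on the channel alone?
2. *Advice.* If so, how many bits must a helper who sees $(X^n,Z^n)$ supply in order to break it?

In probability, the answer to the first question is affirmative exactly for full-rank channels. We prove the almost sure version for locally invertible channels, defined in Section 2. For those channels, and any nontrivial loss function, the second question has three answers. Below, $b_n$ is the number of advice bits.

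| Sense in which the loss is below $\mathbb D-\varepsilon$ | Impossible for every source if | Possible for some source if |
|---|---|---|
| Infinitely often, with positive probability | $b_n=O(\sqrt{n/\log\log n})$ | $b_n=\omega(\sqrt{n/\log\log n})$ |
| With probability not tending to zero | $b_n=O(\sqrt n)$ | $b_n=\omega(\sqrt n)$ |
| With probability bounded away from zero for all large $n$ | $b_n=o(\sqrt{n\log\log n})$ | $b_n=\Omega(\sqrt{n\log\log n})$ |

Several tools are borrowed. Adding a little noise so that a denoiser's loss can be estimated is an idea of Ordentlich [10]; see also the masking method of [4]. That about $\sqrt n$ alterations go unnoticed is familiar from covert communication [3]. Perturbation arguments for posterior decorrelation appear in [9], and iterated logarithms in source coding in [8]. Our sources combine random binning [12] with leftover hashing [6], and obey a recursion resembling that of [5].

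Section 2 fixes notation. Sections 3 and 4 prove the converses, and Section 5 shows that they are sharp. Section 6 applies them to the DUDE's counts, and Section 7 states what remains open.

## 2 Notation and Conventions

The input and reconstruction alphabet is $\mathcal A$, of size $M\ge2$. The output alphabet is $\mathcal B$, of size $M'$. The columns $\boldsymbol\pi_z$ of $\boldsymbol\Pi$ are nonzero, and "full rank" means full row rank. Write $z\preceq z'$ if the support of $\boldsymbol\pi_z$ is contained in that of $\boldsymbol\pi_{z'}$.

We call $\boldsymbol\Pi$ *locally invertible* if, for every $z'$, the columns $\{\boldsymbol\pi_z:z\preceq z'\}$ span all vectors that vanish off the support of $\boldsymbol\pi_{z'}$. This implies full rank. It holds for every full-rank channel in which each column has either no zero entries or just one nonzero entry. In particular, it holds for the four channels of [16, Section 3-D].

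The loss $\Lambda$ takes values in $[0,1]$ and is normalized so that $\min_y\Lambda(a,y)=0$ for every $a$. Its columns are $\boldsymbol\lambda_y$, and $U(\mathbf v)=\min_y\boldsymbol\lambda_y^T\mathbf v$ is the Bayes envelope.

Sources are two-sided, stationary and ergodic, so $(\mathbf X,\mathbf Z)$ is ergodic too. Let $\boldsymbol\mu_i$ and $\boldsymbol\mu_i^{(k)}$ be the conditional distributions of $X_i$ given $\mathbf Z$ and given $Z_{i-k}^{i+k}$, respectively. By martingale convergence,
$$\eta_k\triangleq E\|\boldsymbol\mu_0-\boldsymbol\mu_0^{(k)}\|_1\to0 .$$
By [16, Claim 2], $\mathbb D=EU(\boldsymbol\mu_0)$.

A *denoiser with $b$ bits of advice* maps $z^n$ to a set of at most $2^b$ reconstructions $y^n$. Its loss $L_n$ is the minimum of $\frac1n\sum_i\Lambda(X_i,y_i)$ over that set. An ordinary denoiser has $b=0$. All denoisers may depend on the law of the source.

More generally, an *array* is a sequence $\phi=(\phi_1,\dots,\phi_n)$ with $\phi_i\in[-1,1]^{\mathcal A}$. A *$b$-list* maps $z^n$ to a nonempty set $T_n(z^n)$ of at most $2^b$ arrays. Put
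$$\Delta_n=\max_{\phi\in T_n(Z^n)}\Big|\frac1n\sum_{i=1}^n\big(\phi_i[X_i]-\phi_i^T\boldsymbol\mu_i\big)\Big| .$$
Taking $\phi_i=\boldsymbol\lambda_{y_i}$ gives
$$L_n\ \ge\ \frac1n\sum_{i=1}^nU(\boldsymbol\mu_i)-\Delta_n ,\tag{1}$$
and the average in (1) tends to $\mathbb D$ almost surely.

Logarithms are natural unless a base is shown. The letter $K$ denotes constants that may change from line to line and do not depend on $n$ or on the input sequence.

## 3 The Converse in Probability

**Theorem 1.**

(a) *If $\boldsymbol\Pi$ has full rank and $b_n$ is bounded, then $E\Delta_n\to0$ for every source and every sequence of $b_n$-lists. Hence $\Pr(L_n\le\mathbb D-\varepsilon)\to0$ for every $\varepsilon>0$.*

(b) *If $\boldsymbol\Pi$ does not have full rank then, under Hamming loss, there are a source and ordinary denoisers for which $\lim L_n<\mathbb D$ with probability at least $1/2$.*

The single-letter inversion behind the DUDE also forces posterior correlations to decay.

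**Lemma 1.** *Suppose $\|\mathbf v\|_1\le\kappa\|\boldsymbol\Pi^T\mathbf v\|_1$ for all $\mathbf v$. Then, for $|t|>k$ and $a\in\mathcal A$,*
$$\sum_{a'}E\big|\operatorname{Cov}(\mathbf 1_{\{X_0=a\}},\mathbf 1_{\{X_t=a'\}}\mid\mathbf Z)\big|\le(\kappa+1)\eta_k .$$

*Proof:* Let $G=\mathbf 1_{\{X_0=a\}}-\boldsymbol\mu_0[a]$ and $G_k=\mathbf 1_{\{X_0=a\}}-\boldsymbol\mu_0^{(k)}[a]$, so that $E|G-G_k|\le\eta_k$. Put $\mathcal F=\sigma(Z_i:i\ne t)$ and $\mathbf v[a']=E[G_k\mathbf 1_{\{X_t=a'\}}\mid\mathcal F]$. Since $G_k$ does not involve $Z_t$, memorylessness gives
$$E[G_k\mathbf 1_{\{X_t=a',Z_t=z\}}\mid\mathcal F]=\mathbf v[a']\,\Pi(a',z).\tag{2}$$
Summing over $a'$ and using $E[G\mid\mathbf Z]=0$, we get
$$(\boldsymbol\Pi^T\mathbf v)[z]=E[(G_k-G)\mathbf 1_{\{Z_t=z\}}\mid\mathcal F].$$
Thus $E\|\mathbf v\|_1\le\kappa\eta_k$. Again by (2),
$$E[G_k\mathbf 1_{\{X_t=a'\}}\mid\mathbf Z]=\frac{\mathbf v[a']\,\Pi(a',Z_t)}{P(Z_t\mid\mathcal F)},$$
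and the right side has mean absolute value at most $E|\mathbf v[a']|$. Replacing $G_k$ by $G$ on the left yields the covariance, and adds at most $\eta_k$ to the sum over $a'$. □

*Proof of Theorem 1:* For one array determined by $Z^n$, expanding the square and applying Lemma 1 gives
$$E\Delta_n^2\le\frac{2k+1}n+M(\kappa+1)\eta_k .$$
For a list, the bound is multiplied by $2^{b_n}$. Letting $n\to\infty$ and then $k\to\infty$ proves (a).

For (b), a linear dependence among the rows gives input distributions $P,P'$ with disjoint supports and equal output distributions. Following the periodic example of [15], draw a fair bit $\theta$. Given $\theta$, let the $X_i$ be independent, with law $P$ when $i+\theta$ is even and $P'$ otherwise. This source is stationary and ergodic, and $\mathbf Z$ is independent of $\theta$.

Put $w(z)=\max_aP(a)\Pi(a,z)$ and define $w'$ likewise from $P'$. Then $\mathbb D=1-\frac12\sum_z\max(w(z),w'(z))$. On $\{\theta=0\}$, the Bayes rule designed for $\theta=0$ has limiting loss $1-\frac12\sum_z(w(z)+w'(z))$. This is smaller than $\mathbb D$, because $w$ and $w'$ have the same support. □

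## 4 The Almost Sure Converse

### 4-A Statement of the Main Result

**Theorem 2.** *Let $\boldsymbol\Pi$ be locally invertible. The following hold for every stationary ergodic source, every sequence of $b_n$-lists, and every sequence of denoisers with $b_n$ bits of advice.*

(a) *If $b_n=O(\sqrt{n/\log\log n})$, then $\Delta_n\to0$ a.s., and $\liminf L_n\ge\mathbb D$ a.s.*

(b) *If $b_n=O(\sqrt n)$, then $E\Delta_n\to0$, and $\Pr(L_n\le\mathbb D-\varepsilon)\to0$ for every $\varepsilon>0$.*

(c) *If $b_n=o(\sqrt{n\log\log n})$, then $\liminf E\Delta_n=0$. Hence $\liminf\Pr(L_n\le\mathbb D-\varepsilon)=0$ for every $\varepsilon>0$, and $\limsup L_n\ge\mathbb D$ a.s.*

With $b_n=0$, Part (a) is the sample converse. It cannot be read off Lemma 1, which gives no rate of convergence.

### 4-B Idea of the Proof

Luck that can be recognized from the observations would improve on the Bayes rule, so it must be rare. To make luck recognizable, we alter about $b_n$ random output symbols, compute the list from the altered sequence, and test its members against the withheld symbols. We call this procedure an *audit*.

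The alteration shifts the noise by about $\beta=b_n/\sqrt n$ standard deviations. There are about $\log n$ dyadic scales up to $n$, and the borderline Borel–Cantelli events are deviations of size $u\approx\sqrt{\log\log n}$. A shift with $\beta=O(1/u)$ changes their probabilities by only a constant factor. A shift with $\beta=O(1)$ keeps constant probabilities bounded away from zero. A shift with $\beta=o(u)$ cannot make constant probabilities summable. These are the three regimes of the theorem.

### 4-C Proof of Theorem 2

By (1), only the claims about $\Delta_n$ need proof. Increasing $b_n$ by $1+\log n$, we may assume that the lists are closed under negation and that $\log n\le b_n=o(n)$.

Fix $\varepsilon\in(0,1)$ and $k$ with $\eta_k<\varepsilon$. Constants may now depend on $\varepsilon$ and $k$. For $k<i\le n-k$, let $\mathbf g_i(z^n)$ be the value of $\boldsymbol\mu_i^{(k)}$ on the window $z_{i-k}^{i+k}$. At the other locations, and on windows of probability zero, let it be uniform. Define
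$$\Gamma(x^n,z^n,\phi)=\frac1n\sum_{i=1}^n\big(\phi_i[x_i]-\phi_i^T\mathbf g_i(z^n)\big),$$
$$E_n(x^n)=\Big\{z^n:\max_{\phi\in T_n(z^n)}\Gamma(x^n,z^n,\phi)>6\varepsilon\Big\}.$$
Let $P_n(x^n)$ be the probability that $Z^n\in E_n(x^n)$ when the input is $x^n$.

Call an interval *typical* if the average of $\|\boldsymbol\mu_i-\mathbf g_i\|_1$ over it is at most $2\varepsilon$, with $\mathbf g_i$ computed from that interval's outputs. By the ergodic theorem, almost surely, for all large $n$, every interval of length $n$ in $[1,3n]$ is typical. If $[1,n]$ is typical and $Z^n\notin E_n(X^n)$, then
$$\Delta_n\le8\varepsilon.\tag{3}$$

**The audit.** By local invertibility, there are vectors $\mathbf h(z,z')\in\mathbb R^{\mathcal A}$ such that
$$\sum_{z\preceq z'}\Pi(a,z)\,\mathbf h(z,z')=\Pi(a,z')\,\mathbf e_a\qquad\text{for all }a,z',\tag{4}$$
where $\mathbf e_a$ is the $a$-th unit vector. Let $p=K_0b_n/n$, with $K_0$ chosen below. Treat the locations independently. For each $z'\succeq Z_i$, with probability $p$ set $\tilde Z_i=z'$ and *mark* $i$. With the remaining probability, set $\tilde Z_i=Z_i$ and leave $i$ unmarked.

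The channel $\tilde\Pi$ from $X_i$ to $\tilde Z_i$ has the same zeros as $\Pi$. On their common support, for large $n$,
$$\rho(a,z')\triangleq\Pi(a,z')/\tilde\Pi(a,z')\in[1-Kp,\,1+Kp].\tag{5}$$
For $\phi\in T_n(\tilde Z^n)$, put
$$W_i=p^{-1}\mathbf 1_{\{i\text{ marked}\}}\,\phi_i^T\mathbf h(Z_i,\tilde Z_i),\qquad\hat\Gamma(\phi)=\frac1n\sum_i\big(W_i-\phi_i^T\mathbf g_i(Z^n)\big).$$
The audit *accepts* if some $\phi\in T_n(\tilde Z^n)$ has $\hat\Gamma(\phi)>4\varepsilon$, and it then outputs the first such array. It uses only $Z^n$ and its own randomness. Let $\alpha_n(x^n)$ be its acceptance probability when the input is $x^n$.

**Lemma 2.** *For $K_0$ large enough, all large $n$, and every input $x^n$, both of the following hold with probability at least $1-n^{-2}$.*

(i) *If $\tilde Z^n\in E_n(x^n)$, the audit accepts.*

(ii) *If the audit outputs $\phi$, then $\Gamma(x^n,Z^n,\phi)>3\varepsilon$.*

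*Proof:* Condition on $\tilde Z^n$, which fixes the list. For each of its arrays the $W_i$ are independent, and (4) shows that their means are $\rho(x_i,\tilde Z_i)\phi_i[x_i]$. Moreover, $|W_i|\le K/p$ and $EW_i^2\le K/p$.

By (5), Bernstein's inequality and the union bound,
$$|\hat\Gamma(\phi)-\Gamma(x^n,Z^n,\phi)|\le\varepsilon$$
throughout the list, except with probability $2^{b_n+1}e^{-\varepsilon^2np/K}$. Also, except with probability $e^{-np/3}$, at most $2M'np$ locations are marked. In that case, for every $\phi$ and all large $n$,
$$|\Gamma(x^n,Z^n,\phi)-\Gamma(x^n,\tilde Z^n,\phi)|\le4(2k+1)M'p\le\varepsilon .$$
These two estimates imply (i) and (ii). Since $np=K_0b_n$ and $b_n\ge\log n$, a large $K_0$ makes the total exceptional probability at most $n^{-2}$. □

**Lemma 3.** *We have $E\alpha_n(X^n)\to0$, and $\sum_j\alpha_{2^j}(X^{2^j})<\infty$ a.s.*

*Proof:* Run the audit on every sufficiently long interval, with independent auxiliary randomness. Let $\mathcal G$ be generated by $\mathbf Z$ and all this randomness. Given $\mathcal G$, the law of $X_i$ is still $\boldsymbol\mu_i$.

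On a typical, accepted interval of length $n$, the output array is $\mathcal G$-measurable, and its value of $\Gamma$ satisfies $E[\Gamma\mid\mathcal G]\le2\varepsilon$. As $\Gamma\ge-2$, this forces $\Pr(\Gamma\le3\varepsilon\mid\mathcal G)\ge\varepsilon/5$. Lemma 2(ii) therefore gives, for each such interval,
$$\Pr(\text{typical and accepted})\le5/(\varepsilon n^2).\tag{6}$$
The first claim follows.

Next consider the intervals $[t+1,t+2^j]$ with $2^j\le t<2^{j+1}$. By (6), the Borel–Cantelli lemma and eventual typicality, almost surely only finitely many are accepted.

Put $f_j=\alpha_{2^j}(X^{2^j})$, and let $S$ be the shift. Given $\mathbf X$, choose for each $j$ a $t$ in the above range that maximizes $f_j\circ S^t$. For $j$ of one parity, the chosen intervals are disjoint, so their acceptances are conditionally independent. The second Borel–Cantelli lemma shows that the maxima are summable a.s. Hence
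$$R\triangleq\sum_j2^{-j}\sum_{t=2^j}^{2^{j+1}-1}f_j\circ S^t<\infty\quad\text{a.s.}$$

It remains to move the intervals back to the origin. Choose $C$ such that $\Omega=\{R\le C\}$ has positive probability. By stationarity,
$$C\ \ge\ E[\mathbf 1_\Omega R]=E\sum_jf_j\cdot2^{-j}\sum_{t=2^j}^{2^{j+1}-1}\mathbf 1_\Omega\circ S^{-t}.$$
The factor multiplying $f_j$ tends to $\Pr(\Omega)>0$ a.s., by ergodicity. Thus $\sum_jf_j<\infty$ a.s. □

**Lemma 4.** *For all large $n$, all $x^n$, and all $\theta\ge1$,*
$$P_n(x^n)^{1+1/\theta}\le e^{K\theta b_n^2/n}\big(\alpha_n(x^n)+n^{-2}\big).\tag{7}$$

*Proof:* Let $Q$ be the law of $\tilde Z^n$ given $x^n$. The density of the law of $Z^n$ with respect to $Q$ is $\prod_i\rho(x_i,z_i)$. Under $Q$, the factors are independent and have mean one. By (5) and Hoeffding's lemma,
$$E_Q\,\rho^{\theta+1}\le E_Q\,e^{(\theta+1)(\rho-1)}\le e^{K(\theta+1)^2p^2}.$$
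Hölder's inequality now gives
$$P_n(x^n)\le e^{K(\theta+1)np^2}\,Q(E_n(x^n))^{\theta/(\theta+1)} .$$
Raise this to the power $1+1/\theta$. Then use $np^2=K_0^2b_n^2/n$ and $Q(E_n(x^n))\le\alpha_n(x^n)+n^{-2}$, which follows from Lemma 2(i). □

*Proof of Theorem 2:* Write $P_n$ for $P_n(X^n)$.

(a) It suffices to prove convergence along $n=2^j$. Indeed, all the lists with $2^{j-1}<n\le2^j$ can be padded with zeros and merged into one list of length-$2^j$ arrays. This costs $j$ further bits, and the discrepancy of the merged list is at least half of each original $\Delta_n$.

Apply (7) with $n=2^j$ and $\theta=\log j$. The exponential factor is bounded. Also, $P_{2^j}^{1/\log j}\ge e^{-2}$ whenever $P_{2^j}\ge j^{-2}$. Therefore
$$P_{2^j}\le j^{-2}+K\big(\alpha_{2^j}(X^{2^j})+4^{-j}\big).$$
By Lemma 3, $\sum_jP_{2^j}<\infty$ a.s. The Borel–Cantelli lemma, applied conditionally on $\mathbf X$, and (3) give $\limsup\Delta_{2^j}\le8\varepsilon$ a.s. Since $\varepsilon$ is arbitrary, (a) follows.

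(b) With $\theta=1$, inequality (7) and Lemma 3 give $EP_n^2\to0$. By (3), $\limsup E\Delta_n\le8\varepsilon$.

(c) With $\theta=1$ and $n=2^j$, the exponential factor in (7) is eventually at most $j$. Hence $\sum_jP_{2^j}^2/j<\infty$ a.s. By Kronecker's lemma and the Cauchy–Schwarz inequality, $J^{-1}\sum_{j\le J}P_{2^j}\to0$ a.s. Bounded convergence and (3) give $\limsup_JJ^{-1}\sum_{j\le J}E\Delta_{2^j}\le8\varepsilon$. Again $\varepsilon$ is arbitrary. □

## 5 Sharpness of the Thresholds

### 5-A Statement

Let $\ell_*$ be the Bayes loss for one uniformly distributed input letter observed through $\boldsymbol\Pi$. If $\ell_*=0$, every output letter has a reconstruction of zero loss, and $\mathbb D=0$ for all sources. We exclude this trivial case.

**Theorem 3.** *Let $\boldsymbol\Pi$ have full rank, let $\ell_*>0$, and let $\{b_n\}$ be given. In each of the following cases there are a stationary ergodic source with $\mathbb D>0$, which may depend on $\{b_n\}$, and denoisers with $b_n$ bits of advice that have the stated property.*

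(a) *If $b_n/\sqrt{n/\log\log n}\to\infty$, then $\liminf L_n=0$ a.s.*

(b) *If $b_n/\sqrt n\to\infty$, then $\liminf EL_n=0$.*

(c) *If $\liminf b_n/\sqrt{n\log\log n}>0$, then $L_n\to0$ a.s.*

### 5-B A Source That Is Almost Decodable at Every Scale

The source carries random data together with a hash of each dyadic block. Each hash is slightly too short to reveal anything useful. Constants in this section depend only on $\boldsymbol\Pi$.

Fix letters $a_0,a_1$ with different rows of $\boldsymbol\Pi$. By the Gilbert–Varshamov bound and repetition, there is an integer $\kappa_0$ with the following property. For every $r\ge1$, some $2^r$ words in $\{a_0,a_1\}^{\kappa_0r}$ have output distributions whose pairwise Bhattacharyya coefficients are at most $2^{-r}$. Fix such a code for each $r$.

**Blocks.** A level-$j$ block $B$ carries $2^j$ independent uniform data letters $V_B$, and its halves are blocks of level $j-1$. Its *check word* is the codeword for a hash value $f_j(V_B)\in\{0,1\}^{r_j}$. We set $r_j=0$ below a large initial level $j_0$.

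Let $O_B$ consist of the channel outputs of $V_B$ and of the check words of all sub-blocks of $B$, including $B$ itself. Let $O_B^-$ omit the outputs of $B$'s own check word. Define
$$s_j=-\log_2P(V_B\mid O_B^-),\qquad d_j=-\log_2P(V_B\mid O_B),\qquad m_j=Es_j .$$
Then $s_j$ is the sum of two independent copies of $d_{j-1}$. Let $\ell_j$ be the Bayes loss for a data letter given $O_B$, averaged over the block. Thus $\ell_j=\ell_*$ for $j<j_0$.

Put $e_j=d_j-(s_j-r_j)^+$. If $r_j=0$, then $e_j=0$ and $\ell_j=\ell_{j-1}$. The next two lemmas are proved in the Appendix.

**Lemma 5.** *Given the lower levels and $r_j\ge1$, the hash $f_j$ can be chosen so that $E2^{|e_j|/4}\le3$ and*
$$\ell_j\ge\ell_{j-1}-3\Pr(s_j<r_j+2j)-3(M+1)2^{-j/2}.$$

**Lemma 6.** *With these hashes, there is a constant $K_1$, independent of $j_0$ and $\{r_j\}$, such that $\operatorname{Var}s_j\le K_12^j$ and*
$$\Pr\big(|s_j-m_j|\ge u2^{j/2}\big)\le2e^{-u^2/K_1}\qquad\text{for }j\ge K_1,\ 0\le u\le j .$$

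Let $\sigma_j=\sqrt{3K_12^j\log j}$. For $j\ge j_0$, we then have $\Pr(|s_j-m_j|\ge\sigma_j)\le2j^{-3}$. We will recursively choose thresholds $c_j\in[m_j-\sigma_j,m_j+\sigma_j]$ and set
$$r_j=\max(0,\lfloor c_j\rfloor-2j).$$
The *default* choice is $c_j=m_j-\sigma_j$. By Lemma 5,
$$\Pr\big(d_j>(s_j-c_j)^++4j\big)\le3\cdot2^{-j/4}.\tag{8}$$
The two lemmas also give $Ed_j\le K\sigma_j$ for $j\ge j_0$. Since $m_j=2Ed_{j-1}$, we get $r_j\le K\sigma_j$ for $j>j_0$. At the initial level, $r_{j_0}\le(1+\log_2M)2^{j_0}$.

The non-default levels will satisfy
$$\sum_{j\text{ non-default}}\Pr(s_j<c_j)\le\ell_*/6.\tag{9}$$
For $j_0$ large, Lemma 5 then gives $\ell_j\ge\ell_*/4$ for all $j$.

**The stationary source.** Use frames of length $F\ge5+\kappa_0(1+\log_2M)$, indexed by $t\in\mathbb Z$. Draw a uniform $2$-adic integer $\omega$. The level-$j$ blocks are the runs of $2^j$ frames that begin where $t+\omega\equiv0\pmod{2^j}$. Frame $t$ is filled as follows.

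- Its first letter is the data letter $V_t$.
- Its next $F-5$ letters are reserved for the level-$j_0$ block containing it.
- If $t+\omega$ is divisible by exactly $2^\nu$, its last four letters are reserved for the blocks containing it at levels $4\nu,\dots,4\nu+3$, one each. Only levels above $j_0$ use these letters.

A block of level $j>j_0$ thus has at least $2^{3j/4-1}\ge\kappa_0r_j$ reserved letters, and a block of level $j_0$ also has enough. Write each check word in the first places reserved for it, and fill all unused places with $a_0$.

The frame sequence is a stationary function of an i.i.d. process and an independent odometer, so it is ergodic. Concatenating the frames, with time $0$ uniformly placed in frame $0$, gives a stationary ergodic source $\mathbf X$.

Revealing $\omega$ and the frame boundaries can only lower the Bayes loss. Almost surely, the blocks containing frame $0$ increase to the whole line, and outputs belonging to no $O_B$ carry no information about the data. Martingale convergence therefore gives
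$$\mathbb D\ge F^{-1}\lim_j\ell_j\ge\ell_*/(4F)>0.$$

**The advice.** Suppose a block $B$ of level $j\ge j_0$ lies in $[1,n]$ and has $d_j\le\beta$. The helper can specify its position, its level, and the rank of $V_B$ in order of decreasing probability given $O_B$. The rank is at most $2^\beta$, so this takes $\beta+O(\log n)$ bits.

The denoiser then knows every letter of $B$ except those reserved for higher levels, which form a fraction $O(2^{-j/4})$. It incurs no loss on the known letters. We say that $B$ has been *described*.

### 5-C Proof of Theorem 3

*Part (c).* Use the default at every level. By (8), $d_j\le3\sigma_j$ except with probability $O(j^{-3})$.

Let $J=\lfloor\log_2(n/F)\rfloor$. Among the maximal blocks inside $[1,n]$, there are at most two of each level. Those of level at least $J-\log_2J$ cover all but a fraction $O(1/J)$ of the interval.

There are only $O(J)$ blocks with levels in $[J-\log_2J,J]$ inside $[1,F2^{J+1}]$. The probability that any of them has $d_j>3\sigma_j$ is $O(J^{-2})$. Almost surely, then, for all large $n$, the selected maximal blocks can be described with
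$$2\sum_{j\le J}\big(3\sigma_j+O(\log n)\big)\le K\sqrt{(n/F)\log\log n}+O(\log^2n)$$
bits. Since $K$ does not depend on $F$, a large $F$ makes this at most $b_n$. The loss tends to zero.

*Part (b).* Choose rapidly increasing levels $j_i$, for $i\ge i_0$, and at these levels set $c_{j_i}=m_{j_i}-i2^{j_i/2}$. Lemma 6 gives (9) for $i_0$ large.

The interval $[1,n_i]$, where $n_i=iF2^{j_i}$, contains between $i-2$ and $i$ blocks of level $j_i$. By Lemma 6 and (8), with probability tending to one they all have $d_{j_i}\le2i2^{j_i/2}+4j_i$. They can then be described with $O(i^{3/2}\sqrt{n_i})$ bits. This is at most $b_{n_i}$ if $j_i$ is large enough. Hence $EL_{n_i}\to0$.

*Part (a).* We first find thresholds at which a little advice greatly increases the chance of success. Fix $i$, and let $j$ be large in terms of $i$. Consider the quantiles of $s_j$ at the probabilities
$$j^{-1/2}4^{il},\qquad0\le l\le N\triangleq\Big\lfloor\frac{\log j}{4i\log4}\Big\rfloor .$$
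They all lie in $[m_j-\sigma_j,m_j+\sigma_j]$, so two consecutive ones differ by at most $2\sigma_j/N\le Ki\sqrt{2^j/\log j}$. Taking the lower one as $c_j$, we obtain $\gamma_j\in[j^{-1/2},j^{-1/4}]$ with
$$\Pr(s_j<c_j)\le\gamma_j,\qquad\Pr\Big(s_j\le c_j+Ki\sqrt{2^j/\log j}\Big)\ge4^i\gamma_j.\tag{10}$$

Now proceed in stages $i\ge i_0$. Stage $i$ uses (10) at the levels $J_i,\ J_i+(i+1),\ J_i+2(i+1),\dots$. It stops as soon as the sum of its $\gamma_j$ reaches $2^{-i}$, which must happen because $\gamma_j\ge j^{-1/2}$. Take $J_i$ large enough that $J_i^{-1/4}\le2^{-i}$ and that $J_i-i$ exceeds all levels used in earlier stages. The sum in each stage is at most $2^{1-i}$, so (9) holds for $i_0$ large.

For a level $j$ of stage $i$, let $B_j$ be the first level-$j$ block starting at a frame $t\ge1$. Its starting frame is $1+((-1-\omega)\bmod2^j)$. Let $H_j$ be the event that this frame lies in $(2^{j-i},2^{j-i+1}]$. Then $\Pr(H_j)=2^{-i}$, and $H_j$ depends only on binary digits $j-i,\dots,j-1$ of $-1-\omega$. On $H_j$, the frames of $B_j$ lie in $(2^{j-i},2^{j+1}]$.

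By the spacing of the levels, these digit sets are disjoint, and so are these ranges of frames. Consequently, the events
$$A_j=H_j\cap\Big\{d_j\le Ki\sqrt{2^j/\log j}+4j\text{ for the block }B_j\Big\}$$
are independent. By (8) and (10),
$$\Pr(A_j)\ge2^{-i}\big(4^i\gamma_j-3\cdot2^{-j/4}\big)\ge2^{i-1}\gamma_j .$$
Each stage contributes at least $1/2$ to $\sum_j\Pr(A_j)$. Almost surely, therefore, $A_j$ occurs in infinitely many stages.

On $A_j$, the block $B_j$ lies in $[1,n]$ for $n=F(2^j+2^{j-i+1})$, and it covers all but a fraction $2^{1-i}$ of that interval. Describing it takes $O(i\sqrt{n/\log\log n})$ bits, which is at most $b_n$ if $J_i$ is large enough. The loss is then $O(2^{-i})$. □

*Remark:* Since $Ed_j=o(2^j)$, these sources have zero equivocation rate although $\mathbb D>0$. Thus $X_0$ is determined by $\mathbf Z$ together with the arbitrarily remote past of $\mathbf X$, but not by $\mathbf Z$ alone. The two-sided form of the conditional $K$-property used in [14] fails for them. Theorem 2 applies nonetheless when the channel is locally invertible.

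## 6 Estimating the Loss of Other Denoisers

Theorem 2 gives the DUDE's counts a second use. Let $\mathbf H$ satisfy $\boldsymbol\Pi\mathbf H=\mathbf I$. For a window $u=u_{-k}^k$, let $\mathbf m(u)[z]$ count the appearances of $u_{-k}^{-1}zu_1^k$ in $Z^n$. As in [16], put
$$\hat{\mathbf q}(u)=\boldsymbol\pi_{u_0}\odot\mathbf H^T\mathbf m(u),$$
where $\odot$ is the componentwise product. If $u$ is the window at location $i$, set $\hat{\boldsymbol\mu}_i=\hat{\mathbf q}(u)/\mathbf m(u)[u_0]$. Define
$$\hat L(y^n)=\frac1n\sum_{i=k+1}^{n-k}\boldsymbol\lambda_{y_i}^T\hat{\boldsymbol\mu}_i .$$
The DUDE outputs a minimizer of $\hat L$.

**Corollary 1.** *Let $\boldsymbol\Pi$ be locally invertible, and let $k=k_n\to\infty$ with $k_nM'^{\,2k_n}=o(n)$. For every stationary ergodic source and every sequence of denoisers with $O(\sqrt{n/\log\log n})$ bits of advice,*
$$\hat L(y^n)-\frac1n\sum_{i=1}^n\Lambda(X_i,y_i)\to0\quad\text{a.s.},$$
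*uniformly over the reconstructions $y^n$ that the denoiser can produce from $Z^n$.*

The estimate needs neither the law of the source nor access to the denoiser, beyond its output.

*Proof:* By Theorem 2(a), it suffices to show that $\frac1n\sum_i\|\hat{\boldsymbol\mu}_i-\boldsymbol\mu_i\|_1\to0$ a.s. Let $\mathbf q(u)[a]$ count the locations with window $u$ and clean letter $a$. The variable $Y_n=\frac1n\sum_u\|\mathbf q(u)-\hat{\mathbf q}(u)\|_1$ is bounded by a constant.

For a sign pattern $\psi$, the sum $\sum_{u,a}\psi(u,a)(\mathbf q(u)-\hat{\mathbf q}(u))[a]$ equals $\sum_i\xi_i$, where
$$\xi_i=\psi(Z_{i-k}^{i+k},X_i)-\sum_{a,z}H(Z_i,a)\,\Pi(a,z)\,\psi(Z_{i-k}^{i-1}zZ_{i+1}^{i+k},a).$$
Each $\xi_i$ is bounded and has mean zero given $\mathbf X$ and the outputs other than $Z_i$. As in [16, Section 4-C], split the locations into classes modulo $k+1$. Terms in one class are independent given $\mathbf X$ and the outputs outside that class. Hoeffding's inequality and a union bound over $\psi$ give
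$$\Pr(Y_n>\varepsilon)\le2^{MM'^{\,2k+1}}(k+1)\,e^{-\varepsilon^2n/(K(k+1))},$$
which is summable. Hence $Y_n\to0$ a.s., and by bounded convergence $E[Y_n\mid\mathbf Z]\to0$ a.s.

Let $\bar{\boldsymbol\mu}_i$ be the average of the posteriors over the locations sharing $i$'s window. Jensen's inequality gives $\frac1n\sum_i\|\hat{\boldsymbol\mu}_i-\bar{\boldsymbol\mu}_i\|_1\le E[Y_n\mid\mathbf Z]$. For fixed $l\le k$, the vector $\boldsymbol\mu_i^{(l)}$ is constant on such locations, so
$$\frac1n\sum_i\|\bar{\boldsymbol\mu}_i-\boldsymbol\mu_i\|_1\le\frac2n\sum_i\|\boldsymbol\mu_i-\boldsymbol\mu_i^{(l)}\|_1\to2\eta_l\quad\text{a.s.}$$
Let $l\to\infty$. □

## 7 Related Directions

Theorem 1 covers every full-rank channel, but we have not proved the almost sure converse in that generality. A simple open case is the channel on $\mathbb Z_5$ that adds $0$ or $1$ with equal probabilities. It has full rank, but no output letter can be replaced by another without risking a pair that the channel never produces. The audit is therefore unavailable, and we do not know whether Theorem 2 holds.

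The sources of Theorem 3 have unbounded memory. Whether Markov random fields can exhibit the same sensitivity to advice is another natural question.

## Appendix

### A Proof of Lemma 5

Drop the block and level subscripts. Choose $f$ uniformly among all maps into $\{0,1\}^r$. Let $Y=f(V)$, and let $\tilde Y$ be the channel output of its check word. Put
$$w=P(Y\mid O^-),\qquad w_0=\max(2^{-s},2^{-r}).$$
Since $P(V\mid O)=P(Y\mid O^-,\tilde Y)\,2^{-s}/w$, we have $e=e'+e''$, where
$$e'=\log_2(w/w_0),\qquad e''=-\log_2P(Y\mid O^-,\tilde Y)\ge0 .$$

Given $(V,O^-)$, the average of $w$ over $f$ is at most $2^{-s}+2^{-r}\le2w_0$. For every $f$, we have $w\ge2^{-s}$ and $E[2^{-r}/w]\le1$. Together these give $E_fE2^{|e'|}\le4$.

For every $f$, condition on $O^-$ and write $P(y)$ for the resulting law of $Y$. Bayes' formula, subadditivity of the square root, and the Bhattacharyya property of the code give
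$$E[2^{e''/2}\mid O^-]\le1+2^{-r}\sum_{y\ne y'}\sqrt{P(y)P(y')}\le2 .$$

We next bound the information that the hash reveals. Let $\tau_i$ be the total variation distance between the law of $(V_i,O^-,Y)$ and the law obtained by replacing $Y$ with an independent uniform string. The Bayes loss for $V_i$ given $(O^-,Y)$ is at least its loss given $O^-$, minus $\tau_i$. Since $O$ is a degraded version of $(O^-,Y)$, it follows that $\ell_j\ge\ell_{j-1}-\bar\tau$, where $\bar\tau$ is the average of the $\tau_i$.

Condition on $(V_i,O^-)$, and call a value of $V$ *heavy* if its conditional probability exceeds $2^{-r-j}$. If the realized value is heavy, then $s<r+2j$ or $P(V_i\mid O^-)<2^{-j}$. The latter event has probability at most $M2^{-j}$.

The heavy values contribute at most their total probability to $\tau_i$. If the other values have conditional probabilities $p_v$, their contribution, averaged over $f$, is at most
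$$\frac12\sum_yE_f\Big|\sum_vp_v\big(\mathbf 1_{\{f(v)=y\}}-2^{-r}\big)\Big|\le\frac12\Big(2^r\sum_vp_v^2\Big)^{1/2}\le2^{-j/2}.$$
Thus $E_f\bar\tau\le\Pr(s<r+2j)+(M+1)2^{-j/2}$.

By Markov's inequality, some $f$ has both $E2^{|e'|}\le12$ and $\bar\tau$ at most three times this bound. For that $f$, the Cauchy–Schwarz inequality gives $E2^{|e|/4}\le12^{1/4}\sqrt2<3$. □

### B Proof of Lemma 6

Call a random variable $A$ *$(v,\tau)$-light* if $Ee^{\zeta(A-EA)}\le e^{v\zeta^2}$ for $|\zeta|\le1/\tau$. The bounded variable $s_0$ is $(K,K)$-light. By Lemma 5, so is every $e_j$.

If $s$ is $(v,\tau)$-light, then so is $(s-r)^+$. To see this, let $A$ and $A'$ be the centered versions of $(s-r)^+$ and $s$. By convexity,
$$e^{\zeta A'}\ge e^{\zeta A}+\zeta e^{\zeta A}(A'-A).$$
Both $\zeta e^{\zeta A}$ and $A'-A$ are nondecreasing functions of $s$, and the second has mean zero. Their product therefore has nonnegative mean.

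Let $\theta_j=(j+2)^{-2}$. Apply Hölder's inequality, with exponents $1/(1-\theta_j)$ and $1/\theta_j$, to $d_j=(s_j-r_j)^++e_j$. Then add two independent copies. If $s_j$ is $(v_j,\tau_j)$-light, this shows that $s_{j+1}$ is light with parameters
$$v_{j+1}=2\Big(\frac{v_j}{1-\theta_j}+\frac K{\theta_j}\Big),\qquad\tau_{j+1}=\max\Big(\frac{\tau_j}{1-\theta_j},\frac K{\theta_j}\Big).$$
Since $\prod_j(1-\theta_j)>0$, we get $v_j\le K'2^j$ and $\tau_j\le K'(j+2)^2$ for a constant $K'$. In particular, $\operatorname{Var}s_j\le2K'2^j$.

For large $j$ and $u\le j$, the values $\zeta=\pm u2^{-j/2}/(2K')$ are admissible. Chernoff's bound then gives the tail estimate $2e^{-u^2/(4K')}$. □
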